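# RELAY: How Long Historical Gold Labels Last When the Labeler Pool Turns Over

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often evaluated by noisy "silver" labelers whose reliability was measured against expert "gold" labels in an earlier round. The HERO framework of Ruan et al. makes this practice rigorous when every current labeler appears in the historical data. Labelers eventually leave, however. A natural question is how long the calibration survives once all of them have been replaced. We answer it by determining the minimax risk, up to constants, in terms of the number of items per round $n$, the labeler tenure, the number of elapsed rounds, and the gap $\delta$ between successive models. With one silver label per item, the calibration is always lost eventually. With three, gold is known to be unnecessary. With two, there is a phase transition: for fixed tenure, the calibration can be kept forever exactly when $\delta\gg n^{-3/4}$. This is far below the scale $n^{-1/2}$ at which a single gap can be detected. We introduce RELAY (REcalibration through Linked Annotator historY), which attains the optimal two-label rate without knowing $\delta$. We also show that the odds ratio between nearby models remains estimable at the parametric rate even when neither model's performance can be estimated consistently.

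## 1 Introduction

### 1.1 Motivation and Contribution

Model evaluation is repeated with each release, while expert labels are bought only occasionally. HERO [14] takes advantage of this. It learns each silver labeler's sensitivity and specificity from historical data containing gold labels, and reuses them in a round with no gold. Its authors document that the labeler pool shifts between rounds, and their method requires the current pool to be a subset of the historical one.

A long-running evaluation program cannot meet this requirement. Newcomers can be calibrated against their predecessors, and their successors against them, but each handover adds error. We ask whether that error must accumulate, and how fast. Our contributions are as follows.

- We find the minimax risk under complete labeler turnover, with no logarithmic gaps (Table 1).
- We show that two labels per item can stop the accumulation even when every gap between successive models is undetectable. The labels of departed labelers are essential for this.
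- We construct an optimal estimator that decides from the data how far back to look (Section 3).
- We show that model comparisons outlast absolute calibration (Theorem 4).

Appendix B discusses earlier work.

### 1.2 Target Parameters and Labeling Designs

Round $t=1,\dots,T$ evaluates a model whose binary gold label has mean $\mu_t$. Gold is observed only in a historical round $0$. Each later round has order $n$ items with $k$ silver labels each, and each labeler stays for order $L$ rounds. Successive models satisfy $|\mu_{t+1}-\mu_t|\ge\delta$, where $\delta=0$ is allowed.

The main target is the current performance $\mu_T$. Write
$$I(x)=\min\{nx^2,\;n^2x^4\},\qquad I=I(\delta),$$
with the convention $1/0=\infty$.

| Labels per item | Minimax mean squared error for $\mu_T$, capped at 1 | Consistent uniformly in $T$? |
|---|---|---|
| $k=1$ | $\dfrac1n+\dfrac{T}{L^2I}$ | Never |
| $k=2$ | $\dfrac1n+\min\left\{\dfrac{T}{nL^2},\ \dfrac1{nL\delta}+\dfrac1{n^{3/2}L\delta^2}\right\}$ | Exactly when $\delta\gg n^{-3/4}L^{-1/2}$ |
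| $k=3$ | $\dfrac1n$ | Always |

*Table 1. Rates up to constants under Assumptions 1–3. The last column concerns $n\to\infty$. The last row is classical.*

## 2 Two Sources of Error under Turnover

This section explains the two-label rate informally. Group the rounds into blocks of length $L$.

The first source is *linking error*. Labelers who work in two adjacent blocks reveal how the blocks are related, with squared error $1/(nL)$. Carrying a calibration through $W$ blocks therefore costs $W/(nL)$. Going all the way back to gold costs $T/(nL^2)$.

The second source is *anchoring error*. The covariance of two labelers is proportional to $\mu(1-\mu)$. When $\mu$ moves, the accompanying change in covariance says where $\mu$ lies. Each round supplies information of order $I$ in this way. The branch $n^2\delta^4$ arises when the direction of each move is hidden by noise. Pooling $W$ blocks leaves squared error $1/(WLI)$.

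Balancing the two errors gives $1/(L\sqrt{nI})$, which has the order of the last term in the second row of Table 1. With one label per item there is no covariance to observe, so nothing offsets the linking error.

## 3 Method: Recalibration through Linked Annotator History (RELAY)

We describe the method for $k=2$. Step 1 puts different blocks on a common scale, and Step 2 anchors that scale.

### 3.1 Historical, Intermediate and Current Data

Let $T=ML$ and $B_m=\{(m-1)L+1,\dots,mL\}$. Panel $m$ consists of three labelers who work in blocks $B_{m-1}$ and $B_m$. Panel 1 works in $B_1$, and its first member also appears in the historical round. In each round of its blocks, each pair within a panel labels its own batch of $n$ items. We split every batch into three folds of at least $\lfloor n/3\rfloor$ items.

For a labeler with sensitivity $\alpha_j$ and specificity $\beta_j$, put $a_j=1-\beta_j$ and $b_j=\alpha_j+\beta_j-1$. Define
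$$\sigma(\mu)=\sqrt{\mu(1-\mu)},\qquad \theta(\mu)=\frac{\mu-1/2}{\sigma(\mu)},\qquad\text{so that}\qquad \mu=\frac12+\frac{\theta}{2\sqrt{1+\theta^2}}.\tag{1}$$
If $B$ is a block or a single round, $\mu_B$ denotes the average of $\mu_t$ over $B$. Set
$$\theta_m=\theta(\mu_{B_m}),\qquad v_m=\frac1L\sum_{t\in B_m}(\mu_t-\mu_{B_m})^2.$$

*Truncation.* Under Assumption 1, all estimands below lie in a fixed interval $[-C_0,C_0]$. Every plug-in estimate is set to zero if undefined and is truncated to $[-2C_0,2C_0]$. After composing estimated affine maps, we truncate the two final coefficients in the same way.

### 3.2 RELAY Step 1: Linking Blocks through Shared Labelers

Number the members of a panel $1,2,3$, with silver labels $Z_1,Z_2,Z_3$. Let $x_j(B)$ be the average of $\mathbb E Z_j$ over $B$. Let $\kappa_{jl}(B)$ be the average of $\mathbb E Z_jZ_l$ minus $x_j(B)x_l(B)$. The law of the labels is affine in $\mu_t$, so
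$$x_j(B)=a_j+b_j\mu_B,\qquad \kappa_{jl}(B)=b_jb_l\,\sigma(\mu_B)^2 .$$
Hence $s_1(B):=(\kappa_{12}\kappa_{13}/\kappa_{23})^{1/2}$ equals $b_1\sigma(\mu_B)$, and similarly for $s_2(B)$.

If the panel works in both $B$ and $B'$, then $\theta(\mu_{B'})=r\,\theta(\mu_B)+u$, where
$$r=\frac{s_1(B)}{s_1(B')}=\frac{\sigma(\mu_B)}{\sigma(\mu_{B'})},\qquad u=\frac{x_1(B')-x_1(B)}{s_1(B')}=\frac{\mu_{B'}-\mu_B}{\sigma(\mu_{B'})}.\tag{2}$$
We call the map $x\mapsto rx+u$ the *link* from $B$ to $B'$. It is a smooth function of observable moments, even when $\mu_B=\mu_{B'}$. Links compose: following the link from $B$ to $B'$ by the link from $B'$ to $B''$ gives the rightmost expressions in (2) for $B$ and $B''$.

RELAY estimates the link from $B_{m-1}$ to $B_m$ by plug-in, using fold 1 of panel $m$. Composing these estimates gives estimates $(\hat R_m,\hat S_m)$ of the slope and intercept of the link from $B_m$ to $B_M$. The true coefficients satisfy
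$$\theta_M=R_m\theta_m+S_m.\tag{3}$$

### 3.3 RELAY Step 2: Anchoring the Scale through Model Variation

Fix block $B_m$ and panel $m$. Use fold 1 to estimate $x_1$, $x_2$ and $\omega=1/(2s_2)$ on this block. From the batch of the pair $\{1,2\}$ in round $t\in B_m$, compute:

- $A_t$, the fold-2 mean of $Z_1$;
- $A_t'$, the fold-3 mean of $Z_1$;
- $A''_t$, the fold-3 mean of $-\hat\omega(Z_1-\hat x_1)(Z_2-\hat x_2)$.

With $\langle A,A'\rangle=L^{-1}\sum_{t\in B_m}(A_t-\bar A)(A_t'-\bar A')$, set
$$V_m=\langle A,A'\rangle,\qquad U_m=\langle A,A''\rangle .$$
The mean of $U_m$ is close to $\theta_m$ times the mean of $V_m$. In any one block both statistics may be almost pure noise, so we pool before dividing. For a window of $W$ blocks, define
$$\hat D_W=\sum_{m>M-W}V_m,\qquad \hat\theta^{(W)}=\frac1{\hat D_W}\sum_{m>M-W}\big(\hat R_mU_m+\hat S_mV_m\big),\qquad d_W=\frac1W+\frac1{\sqrt n},$$
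with $\hat\theta^{(W)}$ truncated. The estimator is then computed as follows.

1. Find the smallest $W\in\{1,2,4,\dots\}$ with $W\le M$ and $\hat D_W\ge d_W$. Estimate $\theta_M$ by $\hat\theta^{(W)}$.
2. If there is no such $W$, return to gold. Estimate $(a_1,b_1)$ for the first member of panel 1 from round $0$, estimate $\theta_1=\theta\{(x_1(B_1)-a_1)/b_1\}$ by plug-in, and apply (3).
3. Apply the estimated link from $B_M$ to round $T$, and convert by (1) to obtain $\hat\mu_{\rm RELAY}$.

### 3.4 Theoretical Guarantees

Theorem 1 bounds the risk of RELAY along every sequence of models. Theorem 2 treats one and three labels per item. Theorem 3 gives matching lower bounds, which completes Table 1. Theorem 4 concerns model comparison. The formal statements and their proofs are in Appendix A.

## 4 Consequences for Evaluation Design

With two labels per item and no assumption on model gaps, a gold audit of size $n$ preserves the parametric rate for order $L^2$ rounds. This is order $L$ generations of labelers. It preserves consistency for $o(nL^2)$ rounds.

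Over longer horizons, only variation between models helps, as Table 2 shows.

| Gap $\delta$ | constant | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ |
|---|---|---|---|---|---|
| One label | $1$ | $1$ | $1$ | $1$ | $1$ |
| Two labels, current labelers only (lower bound) | $n^{-1}$ | $n^{-1/2}$ | $1$ | $1$ | $1$ |
| Two labels, RELAY | $n^{-1}$ | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/6}$ | $1$ |

*Table 2. Order of the worst-case mean squared error for fixed $L$ and $T\ge n$.*

*Limitation.* As in HERO, labelers are assumed conditionally independent, with constant reliability. The use of very small gaps depends strongly on this assumption. The two-label upper bound uses all three pairs in a panel and does not cover a single fixed pair. We have not optimized constants, used covariates, or run experiments.

## Appendix A. Theoretical Guarantees of RELAY

Fix $c\in(0,1/10]$ and an integer $K\ge6$. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $c$ and $K$. Throughout, $n\ge3$, $L\ge2$, $k\in\{1,2,3\}$ and $0\le\delta\le1/100$. Lemmas 1–3 support the upper bounds, and Lemma 4 supports the lower bounds.

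**Assumption 1 (Transportable reliability).** Items are independent, and gold labels in round $t$ are Bernoulli$(\mu_t)$. Given the gold label, the silver labels are independent, with sensitivities $\alpha_j$ and specificities $\beta_j$ that do not depend on the round. All $\mu_t,\alpha_j,\beta_j$ lie in $[c,1-c]$, and $b_j\ge c$.

Let $\Theta(\delta)$ be the set of such parameters with $|\mu_{t+1}-\mu_t|\ge\delta$ for $1\le t<T$.

**Assumption 2 (Turnover).** The assignment of items to labelers is fixed in advance. Gold is observed only in round $0$, which may be arbitrarily large. Each later round has at most $Kn$ items, with at most $k$ silver labels each. A labeler whose first round is $\tau_j\ge0$ does not work after round $\tau_j+KL$. Finally, $T\ge2KL$.

**Assumption 3 (Overlap).** We have $T=ML$, and there are $M$ panels of three labelers, which may share members. Each $k$-subset of panel $m$ labels its own batch of $n$ items in every round of $B_m$ and, if $m\ge2$, of $B_{m-1}$. The first member of panel 1 labels at least $n$ gold-labeled items in round $0$.

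**Lemma 1 (Plug-in error).** *Let $\hat\xi$ be an unbiased estimator of a vector $\xi$ of fixed dimension, with $\mathbb E\|\hat\xi-\xi\|^2\le\epsilon$. Suppose $|\phi|\le C$ everywhere, and the first two derivatives of $\phi$ are bounded by $C$ on the ball of radius $1/C$ around $\xi$. Then $\phi(\hat\xi)$ has absolute bias and mean squared error $\lesssim\epsilon$.*

*Proof.* For every $\Delta$,
$$|\phi(\xi+\Delta)-\phi(\xi)|\lesssim\|\Delta\|,\qquad |\phi(\xi+\Delta)-\phi(\xi)-\nabla\phi(\xi)^\top\Delta|\lesssim\|\Delta\|^2.$$
Both inequalities follow from Taylor's theorem inside the ball and from boundedness outside it. Put $\Delta=\hat\xi-\xi$, and take expectations in the square of the first and in the second. ∎

The denominators and radicands in (2) are bounded away from zero. Thus each estimated link between blocks has absolute bias and mean squared error $\lesssim1/(nL)$. For a link between a block and a single round, the bound is $1/n$.

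**Lemma 2 (Composition of links).** *Let $g_i(x)=r_ix+u_i$ for $1\le i\le W$. Suppose each $g_i\circ\dots\circ g_1$ has slope in $[1/C,C]$ and intercept in $[-C,C]$. Let $(\hat r_i,\hat u_i)$ be independent across $i$, with absolute biases and mean squared errors $\lesssim\epsilon$. Then the truncated coefficients of $\hat g_W\circ\dots\circ\hat g_1$ have mean squared error $\lesssim W\epsilon$.*

*Proof.* By truncation we may assume $W\epsilon\le1$. Start from $x_0=\hat x_0\in\{0,1\}$, and put $x_i=g_i(x_{i-1})$, $\hat x_i=\hat g_i(\hat x_{i-1})$ and $e_i=(\hat x_i-x_i)/(r_1\cdots r_i)$. Then
$$e_i-e_{i-1}=\frac{(\hat r_i-r_i)\hat x_{i-1}+\hat u_i-u_i}{r_1\cdots r_i},\qquad |\hat x_{i-1}|\lesssim1+|e_{i-1}|.$$
Given the earlier estimates, this increment has mean $O\{\epsilon(1+|e_{i-1}|)\}$ and second moment $O\{\epsilon(1+e_{i-1}^2)\}$. Therefore
$$\mathbb E(1+e_i^2)\le(1+C\epsilon)\,\mathbb E(1+e_{i-1}^2),$$
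and $\mathbb Ee_W^2\le\exp(CW\epsilon)-1\lesssim W\epsilon$. The values at $0$ and $1$ determine both coefficients linearly. ∎

**Lemma 3 (Covariance across rounds).** *Let the variables $A_t,A'_t$, $t\in B_m$, be mutually independent with variances $\lesssim1/n$. Suppose $\mathbb EA_t=q+p\mu_t$ and $\mathbb EA'_t=q'+p'\mu_t$ with $|p|,|p'|\le C$. Then*
$$\mathbb E\langle A,A'\rangle=pp'v_m,\qquad \operatorname{Var}\langle A,A'\rangle\lesssim\frac{v_m}{nL}+\frac1{n^2L}.$$

*Proof.* Let $\Pi$ be the centering projection on $\mathbb R^L$, let $\mu=(\mu_t)_{t\in B_m}$, and put $e=A-\mathbb EA$ and $e'=A'-\mathbb EA'$. Then
$$\langle A,A'\rangle-pp'v_m=L^{-1}\big(p\,\mu^\top\Pi e'+p'\mu^\top\Pi e+e^\top\Pi e'\big).$$
Each term has mean zero. The variance bound follows from $\|\Pi\mu\|^2=Lv_m$ and $\sum_{s,t}\Pi_{st}^2=L-1$. ∎

Let $w_m=b_1^2v_m$, where $b_1$ refers to the first member of panel $m$, and let $D_W=\sum_{m>M-W}w_m$. Let $W^*$ be the smallest power of two $W\le M$ with $D_W\ge2d_W$. If there is none, set $W^*=M$.

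**Theorem 1 (Risk of RELAY).** *Under Assumptions 1–3 with $k=2$, at every parameter value,*
$$\mathbb E(\hat\mu_{\rm RELAY}-\mu_T)^2\lesssim\frac1n+\frac{W^*}{nL}.$$
*In particular, RELAY attains the second rate of Table 1 on $\Theta(\delta)$, simultaneously for all $\delta$.*

*Proof.* Put $\epsilon=1/(nL)$, and let $\mathcal F$ denote all fold-1 data.

*One block.* Given $\mathcal F$, the mean of $A_t''$ is affine in $\mu_t$. Write its slope as $b_1\tilde\theta_m$, so that
$$b_1\tilde\theta_m=-\hat\omega\big\{(\alpha_1-\hat x_1)(\alpha_2-\hat x_2)-(a_1-\hat x_1)(a_2-\hat x_2)\big\}.$$
At the true values of $x_1$ and $x_2$, the expression in braces equals $b_1b_2(1-2\mu_{B_m})$. Since $\omega=1/\{2b_2\sigma(\mu_{B_m})\}$, the right side equals $b_1\theta_m$ at the true $(\omega,x_1,x_2)$. Hence $\tilde\theta_m$ is bounded, and Lemma 1 gives $\mathbb E(\tilde\theta_m-\theta_m)^2\lesssim\epsilon$. By Lemma 3,
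$$\mathbb E[V_m\mid\mathcal F]=w_m,\qquad \mathbb E[U_m\mid\mathcal F]=w_m\tilde\theta_m,$$
and both conditional variances are $\lesssim w_m\epsilon+\epsilon/n$. Given $\mathcal F$, the pairs $(U_m,V_m)$ are independent across $m$.

*A fixed window.* Put $\bar D=\max(D_W,d_W)$ and
$$N_W=\sum_{m>M-W}\big\{\hat R_mU_m+(\hat S_m-\theta_M)V_m\big\}.$$
Its conditional mean is $\sum_{m>M-W} w_m(\hat R_m\tilde\theta_m+\hat S_m-\theta_M)$. Links between different pairs of blocks use disjoint items, so Lemma 2 applies to $(\hat R_m,\hat S_m)$. By (3) and Minkowski's inequality, the conditional mean has second moment $\lesssim D_W^2W\epsilon$.

The conditional variance of $N_W$ and the variance of $\hat D_W$ are both $\lesssim D_W\epsilon+W\epsilon/n$. Since $\bar D\ge1/W$ and $\bar D^2\ge1/n$,
$$\mathbb EN_W^2+\mathbb E(\hat D_W-D_W)^2\lesssim W\epsilon\,\bar D^2.\tag{4}$$

If $\hat D_W\ge\bar D/2$, then $|\hat\theta^{(W)}-\theta_M|\le2|N_W|/\bar D$. If instead $d_W\le\hat D_W<\bar D/2$, then $\bar D=D_W$ and $|\hat D_W-D_W|>\bar D/2$. By (4) and Chebyshev's inequality, this event has probability $\lesssim W\epsilon$. Since $\hat\theta^{(W)}$ is bounded,
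$$\mathbb E\big[(\hat\theta^{(W)}-\theta_M)^2\,\mathbf 1\{\hat D_W\ge d_W\}\big]\lesssim W\epsilon.\tag{5}$$

*The selected window.* Summing (5) over powers of two shows that the events of stopping at some $W\le W^*$ contribute $\lesssim W^*\epsilon$ to the risk for $\theta_M$. The remaining event is handled in two cases.

- Suppose some power of two $W\le M$ has $D_W\ge2d_W$. Failure to stop by $W^*$ then implies $\hat D_{W^*}<D_{W^*}/2$. By (4), this has probability $\lesssim W^*\epsilon$, and the error is bounded.
- Otherwise $W^*=M$, and the only remaining outcome is the return to gold. By Lemmas 1 and 2, that estimator has mean squared error $\lesssim1/n+M\epsilon$.

The final link has bounded coefficients and adds $O(1/n)$. The map from $\theta$ to $\mu$ in (1) is Lipschitz. This proves the first claim.

Each block contains at least $L/3$ disjoint pairs of consecutive rounds. On $\Theta(\delta)$, each pair contributes at least $\delta^2/2$ to $Lv_m$, so
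$$v_m\ge\delta^2/6.\tag{6}$$
Thus $D_W\ge2d_W$ whenever $C\{\delta^{-1}+n^{-1/2}\delta^{-2}\}\le W\le M$. It follows that $W^*\lesssim\min\{M,\ \delta^{-1}+n^{-1/2}\delta^{-2}\}$, which gives the second claim. ∎

**Theorem 2 (One and three labels).** *Under Assumptions 1–3, the first and third rates of Table 1 are attained on $\Theta(\delta)$ by estimators that do not depend on $\delta$.*

*Proof.* Let $k=1$. We may assume $\delta>0$. In this proof, $(a_m,b_m)$ and $x_m(B)$ refer to the first member of panel $m$. For $m<M$, define
$$r_m=b_m/b_{m+1},\qquad u_m=x_m(B_m)-r_mx_{m+1}(B_m).$$
The map $g_m(x)=r_mx+u_m$ sends $a_{m+1}+b_{m+1}\mu$ to $a_m+b_m\mu$ for every $\mu$. Compositions of consecutive maps therefore satisfy the boundedness condition of Lemma 2.

For $t\in B_m$, let $A_t$ and $A'_t$ be the fold-2 and fold-3 positive rates of the first member of panel $m+1$. Let $A''_t$ be the positive rate of the first member of panel $m$. Estimate $r_m$ by $\langle A,A''\rangle/\langle A,A'\rangle$, and $u_m$ by plug-in. Both estimates are functions of
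$$\big(\langle A,A''\rangle/v_m,\ \ \langle A,A'\rangle/v_m,\ \ \hat x_m(B_m),\ \ \hat x_{m+1}(B_m)\big).$$
By Lemma 3 and (6), this vector is unbiased for $(b_mb_{m+1},\,b_{m+1}^2,\,x_m(B_m),\,x_{m+1}(B_m))$, with mean squared error $\lesssim1/(LI)$.

Different $m$ use different blocks. By Lemmas 1 and 2, the coefficients of $g_1\circ\dots\circ g_{M-1}$ are estimated with mean squared error $\lesssim M/(LI)=T/(L^2I)$. Apply the estimated map to the round-$T$ positive rate of the first member of panel $M$. The result estimates $a_1+b_1\mu_T$. Solve for $\mu_T$, using plug-in estimates of $1/b_1$ and $a_1/b_1$ from round $0$, and truncate to $[0,1]$. These last steps add $O(1/n)$.

For $k=3$, use round $T$ alone. The third central moment $\kappa_{123}=\mathbb E\prod_j(Z_j-\mathbb EZ_j)$ equals $b_1b_2b_3\,\sigma(\mu_T)^2(1-2\mu_T)$. Thus
$$\theta(\mu_T)=-\frac{\kappa_{123}}{2\sqrt{\kappa_{12}\kappa_{13}\kappa_{23}}},$$
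and Lemma 1 applies. ∎

For the lower bounds, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts [15, Chapter 2]. The distance $H$ dominates total variation, and $H^2$ is jointly convex and subadditive over products. Suppose the target is constant under each of two priors, with values differing by $\Delta$. If the two laws of the data satisfy $H^2\le1/4$, Le Cam's inequality gives a minimax risk of at least $\Delta^2/8$.

**Lemma 4 (A hidden sign).** *Let $p_i$, $i\le Kn$, be probability distributions on finite sets. Let $f_i,g_i$ have mean zero under $p_i$, with $|f_i|,|g_i|\le\gamma\le1/2$ and $|f_i-g_i|\le\gamma\eta$. Put*
$$P_f=\tfrac12\bigotimes_ip_i(1+f_i)+\tfrac12\bigotimes_ip_i(1-f_i),$$
*and define $P_g$ likewise. Then $H^2(P_f,P_g)\lesssim\eta^2I(\gamma)$.*

*Proof.* Convexity and subadditivity give $H^2\lesssim n\gamma^2\eta^2$. It remains to treat $n\gamma^2\le1$.

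Write $f_S=\prod_{i\in S}f_i$. The density of $P_f$ with respect to $\bigotimes_i p_i$ is $\ell_f=\sum_{|S|\text{ even}}f_S$. By the arithmetic–geometric mean inequality,
$$\ell_f\ge\prod_i(1-f_i^2)^{1/2}\ge e^{-K}.$$
The functions $f_S-g_S$ are orthogonal under $\bigotimes_i p_i$ for distinct $S$, and $|f_S-g_S|\le|S|\gamma^{|S|}\eta$. Hence
$$H^2\le\int\frac{(\ell_f-\ell_g)^2}{\ell_f}\,d\bigotimes_ip_i\le e^K\eta^2\sum_{r\ge2}\frac{r^2(Kn\gamma^2)^r}{r!}\lesssim\eta^2n^2\gamma^4.\qquad∎$$

**Theorem 3 (Lower bounds).** *Under Assumptions 1 and 2, the following hold for every assignment.*

*(a) Every estimator of $\mu_T$ has worst-case risk on $\Theta(\delta)$ at least a constant multiple of the rate in Table 1.*

*(b) Let $k=2$. An estimator that uses only rounds $T-KL,\dots,T$ has worst-case risk $\gtrsim\min\{1,1/(LI)\}$. These rounds contain every label ever given by a current labeler.*

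*Proof.* In each construction, $\mu_0=1/2$ and $0<h\le1/100$. The rounds are independent under each prior, so we can add their squared Hellinger distances. All sensitivities and specificities lie in $[0.7,0.8]$, and all $\mu_t$ lie in $[0.4,0.7]$.

*The term $1/n$.* Give every labeler $\alpha_j=\beta_j=3/4$. Let $\mu_t$ alternate between $1/2$ and $1/2-\delta$ for $t<T$, and compare $\mu_T=5/8$ with $\mu_T=5/8+h$. Then $H^2\lesssim nh^2$, and we take $h^2$ to be a small multiple of $1/n$.

*Two labels.* For $z\in[1/2,1/2+h]$, say that a labeler has *type $z$* if
$$b_j=\frac1{4\sigma(z)},\qquad a_j=\frac12-zb_j.$$
Code the labels as $X=2Z-1$, so that $\mathbb E[X\mid Y]=(Y-z)/\{2\sigma(z)\}$, where $Y$ is the gold label. At gold mean $\mu=z+\sigma(z)y$, two labelers of type $z$ have $\mathbb EX=\mathbb EX'=y/2$ and $\mathbb EXX'=\{1-2\theta(z)y\}/4$. Their joint law is therefore $p\,(1+y\varphi_z)$, where
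$$p(x,x')=\frac14\Big(1+\frac{xx'}4\Big),\qquad \varphi_z(x,x')=\frac{x+x'-\theta(z)xx'}{2+xx'/2}.\tag{7}$$
The law $p$ does not depend on $z$. Moreover, $|\varphi_z|\le2$ and $|\varphi_z-\varphi_{1/2}|\le2h$. For an item with one label, the same statements hold with $p$ uniform and $\varphi_z(x)=x/2$.

Fix an integer $1\le J\le T$, and set
$$z_t=\frac12+\frac hJ\,(t-T+J)_+,\qquad \bar y=3\Big(\delta+\frac hJ\Big).$$
For $t\ge1$, let $y_t=0$ when $T-t$ is even. When $T-t$ is odd, let $y_t=\pm\bar y$ with independent fair signs. Consider two priors.

- Under prior 0, every labeler has type $1/2$, and $\mu_t=1/2+y_t/2$.
- Under prior 1, labeler $j$ has type $z_{\tau_j}$, and $\mu_t=z_t+\sigma(z_t)y_t$.

Under both, $|\mu_{t+1}-\mu_t|\ge\bar y/3-h/J=\delta$. The two values of $\mu_T$ differ by $h$. All rounds $t\le T-J$, including round $0$, have identical laws under the two priors.

Consider a round $t>T-J$ under prior 1. Each active labeler has a type within $KLh/J$ of $z_t$. Replacing all these types by $z_t$ changes each cell probability by $O(Lh/J)$, and the cell probabilities are bounded below. By convexity and subadditivity, the replacement costs $O(nL^2h^2/J^2)$ in $H^2$.

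After the replacement, (7) applies. If $T-t$ is even, the law now equals that under prior 0. If $T-t$ is odd, Lemma 4 with $\gamma=2\bar y$ and $\eta=h$ bounds the remaining squared distance by
$$Ch^2I(2\bar y)\lesssim h^2\big(I+nh^2/J^2\big).$$
Use the triangle inequality within each round, and sum over the last $J$ rounds:
$$H^2\lesssim h^2\Big(\frac{nL^2}J+JI\Big).\tag{8}$$

Choose $J=\min\{T,\lceil L\sqrt{n/I}\,\rceil\}$. Since $I\le n$, we have $JI\le4nL^2/J$. Taking $h^2$ to be a small multiple of $\min\{1,J/(nL^2)\}$ gives the lower bound
$$\min\Big\{1,\ \frac T{nL^2},\ \frac1{L\sqrt{nI}}\Big\}$$
up to a constant. Because $1/\sqrt{nI}=\max\{1/(n\delta),\,1/(n^{3/2}\delta^2)\}$, this proves (a) for $k=2$.

For (b), take $z_t=1/2+h$ for all $t$ and $\bar y=3\delta$. No replacement of types is needed. The $KL+1$ permitted rounds contribute $H^2\lesssim Lh^2I$, and the bound follows.

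*One label.* Now say that a labeler has type $z\in[0,h]$ if $\alpha_j=\beta_j=1/2+e^{-z}/4$. Then $\mathbb EX=e^{-z}(\mu-1/2)$. Put $y_T=1/4$. For $1\le t<T$, let $y_t=0$ when $T-t$ is odd, and otherwise let $y_t=\pm2\delta$ with independent fair signs.

Under both priors, labeler $j$ has type $z_{\tau_j}$, and $\mu_t=1/2+e^{z_t}y_t/2$. Prior 0 uses $z_t=0$, and prior 1 uses $z_t=h\min(1,2t/T)$. Both priors are supported on $\Theta(\delta)$, and their values of $\mu_T$ differ by at least $h/8$. A label given by $j$ in round $t$ has
$$\mathbb EX=e^{z_t-z_{\tau_j}}\,y_t/2.$$

Round $0$ has the same law under both priors. So does round $T$, because its labelers have $\tau_j\ge T-KL\ge T/2$. In every other round, either $y_t=0$ and the laws agree, or Lemma 4 applies with $\gamma=2\delta$ and $\eta=2KLh/T$. Hence $H^2\lesssim h^2L^2I/T$. Taking $h^2$ to be a small multiple of $\min\{1,T/(L^2I)\}$ completes the proof. ∎

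The last result concerns the log odds ratio between the current model and the model evaluated $J$ rounds earlier:
$$\Lambda_J=\operatorname{logit}\mu_T-\operatorname{logit}\mu_{T-J},\qquad1\le J<T.$$

**Theorem 4 (Comparisons outlast calibration).** *Under Assumptions 1–3 with $k=2$, the minimax risk for $\Lambda_J$ on $\Theta(0)$ is of order*
$$\min\Big\{1,\ \frac1n+\frac J{nL^2}\Big\}.$$
*This rate does not depend on $T$, and it is attained without gold labels. For $k=1$, the minimax risk is of order $1$ for every $J$.*

*Proof.* Let $k=2$, and suppose $T-J\in B_m$, so that $M-m\le J/L$. Compose the estimated links from round $T-J$ to $B_m$, from $B_m$ to $B_M$, and from $B_M$ to round $T$. By Lemmas 1 and 2, this estimates
$$R=\frac{\sigma(\mu_{T-J})}{\sigma(\mu_T)},\qquad S=\frac{\mu_T-\mu_{T-J}}{\sigma(\mu_T)}$$
with mean squared error $\lesssim1/n+J/(nL^2)$.

The identity $\sigma(\mu)^2+\sigma(\mu')^2+(\mu-\mu')^2=\mu(1-\mu')+\mu'(1-\mu)$ gives $\cosh(\Lambda_J/2)=(1+R^2+S^2)/(2R)$. Therefore
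$$\Lambda_J=4\operatorname{sign}(S)\operatorname{arsinh}\frac{\sqrt{(1-R)^2+S^2}}{2\sqrt R}.$$
Substitute $\max(\hat R,c)$ and $\hat S$, noting that $R\ge c$. The absolute value of the right side is Lipschitz on the truncated range. If the estimated sign is wrong, then $|\Lambda_J|\lesssim|S|\le|\hat S-S|$. In all cases the error is $\lesssim|\hat R-R|+|\hat S-S|$, which proves the upper bound.

For the lower bounds, use the constructions of Theorem 3 with $\delta=0$. The first gives $1/n$. In the two-label construction, take the present $J$ and set $\bar y=0$, which is allowed on $\Theta(0)$. Then $\mu_{T-J}=1/2$ under both priors, the values of $\Lambda_J$ differ by at least $4h$, and $H^2\lesssim h^2nL^2/J$ as in (8). This gives $\min\{1,J/(nL^2)\}$.

In the one-label construction with $\delta=0$, the two laws of the data are identical, and $\mu_t=1/2$ for all $t<T$. With $h=1/100$, the values of $\Lambda_J$ differ by a positive constant. ∎

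## Appendix B. Comparison with existing literature

*Learning from noisy labelers.* The labeling model is due to Dawid and Skene [3]. HERO [14] obtains the parametric rate when the current labelers all appear in the historical data, and Assumption 2 describes the opposite situation. Identification from three labels is classical [1], and recent work uses multiple noisy measurements for inference without gold [4, 7]. The third row of Table 1 is included only for comparison. The identity defining $s_1$ is also standard in moment methods [5, 10].

*Two labels and several populations.* The closest earlier idea is that of Hui and Walter [8], who showed that two tests identify the model when they are applied to two populations with different prevalences. Step 2 relies on this mechanism. Gustafson [6] examined how it deteriorates when the prevalences are close. Hanada and Futami [7] prove root-$n$ guarantees for a fixed pair of labelers when the prevalences are separated. Yang and Wu [16] study minimax risk near nonidentification for identically distributed samples. In our setting, no labeler sees more than a small part of the history. For fixed tenure, Theorem 3(b) shows that every method confined to the current labelers requires $\delta\gg n^{-1/2}$. Linking successive generations lowers the requirement to $\delta\gg n^{-3/4}$, and Theorem 3(a) shows that it cannot be lowered further.

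*Chained measurement.* Accumulation of linking error is familiar in test equating [2, 13]. Jochmans and Weidner [11] relate the precision of additive fixed effects to the connectivity of the design. The geometric-mean balance in Section 2 is the usual one for a steady-state Kalman filter [12], and the random-sign priors follow the approach of Ingster [9]. To our knowledge, the first two rates in Table 1, the exponent $3/4$, and the comparison rate in Theorem 4 have not appeared before.
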